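\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{hypothesis}{Hypothesis}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\M}{\mathbb M}
\newcommand{\E}{\mathbb E}
\newcommand{\sP}{\mathscr P}
\newcommand{\sQ}{\mathscr Q}
\newcommand{\sF}{\mathscr F}
\newcommand{\sU}{\mathscr U}
\newcommand{\sL}{\mathscr L}
\newcommand{\fS}{\mathfrak S}
\newcommand{\one}{\mathbf 1}
\newcommand{\eps}{\varepsilon}

\begin{document}
\title{Complexity Penalized Least Squares:\\
The Critical Penalty for Wedgelets is an Iterated Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Demaret, Friedrich, Liebscher and Winkler derived almost sure $L^2$-rates for
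least squares estimators penalized by the number of pieces, provided that each
piece costs at least a multiple of $\ln n$. We prove their theorem under a
weaker condition on the penalty, which is sharp including its constant.

For wedgelets on $n\times n$ pixels with Gaussian noise, the critical price of a
piece is $2\sigma^2\ln\ln n$. Above it an oracle inequality holds. Below it no
signal is estimated at a polynomial rate. For piecewise smooth horizon
functions of regularity $1<\alpha\le2$, the rate $n^{-\alpha/(\alpha+1)}$
improves to $1/n$, and after a subpixel reconstruction to
$(n^{-3}\ln\ln n)^{\alpha/(2\alpha+1)}$. The last rate is minimax up to the
iterated logarithm.
\end{abstract}

\section{Introduction}

This paper asks how strongly the complexity of a piecewise smooth estimate has
to be penalized, and what accuracy is obtained with the smallest possible
penalty. A signal $f$ on $[0,1)^d$ is observed through its means $\bar f^n_s$
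over $n^d$ pixels, corrupted by sub-Gaussian noise. Given the data $Y^n$, the
estimator $\hat f^n$ minimises
\[
\lambda_n|\sP|+\sum_s(Y^n_s-g_s)^2
\]
over admissible partitions $\sP$ and functions $g$ which are smooth on the
pieces of $\sP$. We write $\gamma_n=\lambda_n/n^d$.

The main theorem of Demaret, Friedrich, Liebscher and Winkler
\cite[Theorem 5]{DFLW} turns an approximation rate $k^{-\alpha}$ by $k$ pieces
into the almost sure bound $O(\gamma_n^{2\alpha/(2\alpha+1)})$ for the squared
$L^2$-error, plus a discretisation term. It requires
\begin{equation}\label{old}
\lambda_n>\beta D(1+1/\kappa)\ln|\mathscr R^n|.
\end{equation}
Here $\beta$ is the scale of the noise ($2\sigma^2$ in the Gaussian case), $D$
bounds the number of parameters per piece, and $|\mathscr R^n|\ge cn^\kappa$ is
the number of available pieces. For wedgelets and horizon functions of
regularity $\alpha$ the result is
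$O(\gamma_n^{\alpha/(\alpha+1)})+O(n^{-\alpha/(\alpha+1)})$, see
\cite[Theorem 7]{DFLW}.

Logarithmic penalties have accompanied wedgelets since their introduction by
Donoho \cite{Do} and their extension to platelets \cite{WN}. Logarithmic factors
also appear in the risk bounds for bandlets \cite{DLM} and in recent ones for
optimal decision trees \cite{CG,XGT}. They can be avoided for dyadic partitions
without wedges \cite{Ak}, because only $C^k$ of these have $k$ pieces. This
reasoning fails for wedgelets, where a single square has polynomially many
splits.

We replace $\ln|\mathscr R^n|$ in \eqref{old} by a local entropy
(Theorem~\ref{main}) and compute this entropy for wedgelets. The normalised fits
on a square of side $m$ form only about $(\ln m)^2$ clusters, even in the
presence of a true edge. For Gaussian noise, a sufficiently rich set of wedges
and $\gamma_n\to0$, the consequences are as follows.
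\begin{itemize}
\item The estimator is consistent for all $f\in L^2$ if and only if
$\lambda_n\to\infty$.
\item Let $\lambda_n\sim2\rho\sigma^2\ln\ln n$. For $\rho>1$ the rate theorem
holds. For $0<\rho<1$ the squared error is $\exp(-(\ln n)^{\rho+o(1)})$ for every
signal of positive smoothness (Theorems \ref{upper} and \ref{lower},
Corollary~\ref{cor}).
\item On piecewise smooth horizon functions, the best tuned estimator with pixel
averaged wedges has maximal pixelwise risk of the exact order
$(n^{-2}\ln\ln n)^{\alpha/(\alpha+1)}$. A subpixel reconstruction of its output
has squared $L^2$-error $O((n^{-3}\ln\ln n)^{\alpha/(2\alpha+1)})$, and no
estimator improves the power of $n$ (Theorems \ref{rates} and \ref{optimal}).
\end{itemize}
In particular, the $L^2$-rate $n^{-2\alpha/(\alpha+1)}$, familiar from random
designs and from the white noise model \cite{KT,DLM}, cannot be reached from
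pixel means.

Several ingredients are borrowed. The passage from entropy to oracle
inequalities follows the pattern of Barron, Birg\'e and Massart \cite{BBM}, and
the concept of a minimal penalty is due to Birg\'e and Massart \cite{BM}.
Iterated logarithms are known for a single split of an interval \cite{DE}, for
nested models \cite{HQ} and for monotone step functions \cite{GHZ}. Local
envelopes are a classical tool for normalised empirical processes \cite{Al}.
Locating an edge by column sums is the idea behind volume-of-fluid methods
\cite{PP}; for binary shapes, such reconstructions from exact or
deterministically perturbed cell averages are analysed in \cite{CDMS,CMS}. To
our knowledge, the entropy bound for wedgelets, the critical penalty and the
resulting rates are new.

Section 2 fixes the setting, Section 3 controls the noise, and Section 4
contains the general theorem. Wedgelets are treated in Section 5. The covering
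estimate for a single square is proved in the Appendix.

\section{The Setting}

\subsection{Signals and Data}

Let $S^\infty=[0,1)^d$ and $S^n=\{0,\dots,n-1\}^d$, where $n$ runs through an
infinite set $\M\subset\mathbb N$. The pixel $s\in S^n$ is the cube
$(s+[0,1)^d)/n$. The map $\delta^n$ sends $f\in L^2(S^\infty)$ to its vector
$\bar f^n$ of pixel means, and $\iota^n$ sends a vector to the corresponding
pixelwise constant function. We write $\|\cdot\|$ for the $L^2$-norm and
$|\cdot|_2$ for the Euclidean norm. Then
\begin{equation}\label{pyth}
\|\iota^nz-f\|^2=n^{-d}|z-\bar f^n|_2^2+\|\iota^n\bar f^n-f\|^2,
\qquad z\in\R^{S^n}.
\end{equation}
The data are $Y^n=\bar f^n+\xi^n$. Throughout we make the noise assumption of
\cite{DFLW}: for some $\beta>0$,
\begin{equation}\label{noise}
\mathbb P(|\langle u,\xi^n\rangle|\ge t)\le2\exp(-t^2/\beta)
\qquad\text{for all }n,\ |u|_2\le1,\ t>0.
\end{equation}
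Independence is not required. White Gaussian noise of variance $\sigma^2$
satisfies \eqref{noise} with $\beta=2\sigma^2$.

\subsection{The Estimator}

For each $n$ a finite family of admissible partitions $\sP$ is given, each with
a size $|\sP|\in\{1,2,\dots\}$ and a linear space $\sF_\sP\subset\R^{S^n}$. The
pairs $(\sP,g)$ with $g\in\sF_\sP$ are called \emph{segmentations} and form the
class $\fS^n$. For $\lambda_n=n^d\gamma_n>0$ we choose, measurably,
\[
(\hat\sP^n,\hat f^n)\in\operatorname*{argmin}_{(\sP,g)\in\fS^n}
\big(\lambda_n|\sP|+|Y^n-g|_2^2\big).
\]
The \emph{pixel loss} is $\sL_n(f)=n^{-d}|\hat f^n-\bar f^n|_2^2$. The index $n$
is often dropped. Positive constants $c,C$ do not depend on $n$ and may change
from line to line.

\section{Noise and Local Entropy}

\subsection{A Maximal Inequality}

Let $N(B,\eps)$ be the least number of Euclidean balls of radius $\eps$ covering
$B$. If $B$ lies in the unit ball, the centres may be taken there too. For
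$h\in\R^{S^n}$ put
\[
B_k(h)=\bigcup_{|\sP|\le k}\{u\in\sF_\sP+\R h:\ |u|_2\le1\}.
\]
Let $L\ge0$ and $A,\nu\ge1$. We say that $h$ has \emph{entropy $(L,A,\nu)$} if
\begin{equation}\label{ent}
\ln N(B_k(h),\eps)\le(k+\nu)\big(L+A\ln(3/\eps)\big)
\qquad\text{for all }k\ge1,\ 0<\eps\le1 .
\end{equation}
This property persists if the parameters are increased. Only $L$ will affect the
leading constant of the penalty.

\begin{lemma}\label{chain}
Let $h$ have entropy $(L,A,\nu)$ and let $\eta>0$. There is $C=C(\eta,A)$ such
that for each $\zeta>0$, with probability at least $1-4e^{-\zeta}$,
\[
Z_k^2:=\sup_{u\in B_k(h)}\langle u,\xi\rangle^2
\le(1+\eta)\beta\big((k+\nu)(L+C)+\zeta\big)\qquad\text{for all }k\ge1 .
\]
\end{lemma}

\begin{proof}
Fix $k$ and $\eps\in(0,1]$. Put $y=\zeta+k$ and $\eps_j=2^{-j}\eps$, and let
$E_j$ be the right side of \eqref{ent} at $\eps_j$. Then $E_0\ge1$ and
$E_j\le(1+j)E_0$. For $u\in B_k(h)$ let $u_j$ be a nearest point of a minimal
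$\eps_j$-net in the unit ball. We have $u=u_0+\sum_{j\ge1}(u_j-u_{j-1})$. The
$j$-th increment has norm at most $3\eps_j$ and takes at most $e^{2E_j}$ values.
By \eqref{noise}, outside an event of probability
$2\sum_{j\ge0}e^{-y-j}\le4e^{-y}$, all $u$ satisfy
\[
|\langle u_0,\xi\rangle|\le\sqrt{\beta(E_0+y)},\qquad
|\langle u_j-u_{j-1},\xi\rangle|\le3\eps_j\sqrt{\beta(2E_j+y+j)}\quad(j\ge1).
\]
Since $2E_j+y+j\le(2+3j)(E_0+y)$, summation gives
$Z_k\le(1+C_0\eps)\sqrt{\beta(E_0+y)}$ with an absolute constant $C_0$. Choose
$\eps$ with $(1+C_0\eps)^2\le1+\eta$ and sum the probabilities over $k$.
\end{proof}

\subsection{An Upper Bound for the Error}

The next bound applies to every segmentation which scores almost as well as $h$.
In this form it can later be used on a part of the image.

\begin{proposition}\label{basic}
For $\tau>1$ there are $\lambda_0$ and $C$, depending only on $\tau,A,\beta$,
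with the following property. Let $h$ have entropy $(L,A,\nu)$, let
$\lambda\ge\max\{\lambda_0,\tau\beta L\}$, and let $Y=v+\xi$ with
$v\in\R^{S^n}$. With probability at least $1-4e^{-\zeta}$, for all $k$ and all
segmentations $(\sP,g)$ with $|\sP|\le k$,
\[
|Y-g|_2^2+\lambda k\le|Y-h|_2^2+\lambda\nu
\quad\Longrightarrow\quad
|g-v|_2^2\le C\big(|h-v|_2^2+\lambda\nu+\zeta\big).
\]
\end{proposition}

\begin{proof}
Choose $\vartheta\in(\tau^{-1/2},1)$ and $\eta\in(0,1]$ with
$1+\eta<\vartheta^2\tau$. If $\lambda_0$ is large, Lemma~\ref{chain} gives
$Z_k^2\le\vartheta^2\lambda(k+\nu)+2\beta\zeta$ for all $k$. Put $r=|g-v|_2$,
$r_0=|h-v|_2$ and $\eps=(1-\vartheta)/2$. Expanding the squares in the premise,
\begin{align*}
r^2+\lambda k&\le r_0^2+\lambda\nu+2\langle g-h,\xi\rangle
\le r_0^2+\lambda\nu+2Z_k(r+r_0)\\
&\le(1+\eps^{-1})r_0^2+\lambda\nu+\vartheta r^2+(\vartheta^{-1}+\eps)Z_k^2 .
\end{align*}
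Insert the bound for $Z_k^2$. The coefficient of $\lambda k$ on the right is
$\vartheta+\eps\vartheta^2<1$, and that of $r^2$ is $\vartheta<1$. Both terms are
absorbed by the left side.
\end{proof}

\section{Consistency and Convergence Rates}

The estimator minimises over all of $\fS^n$. We compare it with the members of a
subclass $\fS^n_0$, which may be the whole class.

\begin{hypothesis}\label{hyp}
There are $A\ge1$, $\tau>1$ and numbers $L_n\ge0$ such that
\begin{itemize}
\item[\rm(H1)] for every $(\sQ,h)\in\fS_0^n$, the vector $h$ has entropy
$(L_n,A,A|\sQ|)$;
\item[\rm(H2)] $\gamma_n\to0$, $\lambda_n\to\infty$, and
$\lambda_n\ge\tau\beta L_n$ eventually.
\end{itemize}
\end{hypothesis}

\begin{theorem}\label{main}
Assume Hypothesis \ref{hyp} and let $f\in L^2(S^\infty)$. Almost surely, for all
large $n$,
\begin{equation}\label{oracle}
\|\iota^n\hat f^n-f\|^2\le
C\inf_{(\sQ,h)\in\fS_0^n}\big(\|\iota^nh-f\|^2+\gamma_n|\sQ|\big)
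+C\,\frac{\ln n}{n^d}.
\end{equation}
Let further $\alpha>0$, $\varrho\ge0$ and $F_n\to\infty$. Suppose that for all
$n$ and $k$ some $(\sQ,h)\in\fS^n_0$ satisfies $|\sQ|\le k$ and
$\|\iota^nh-f\|\le C(k^\varrho/F_n+k^{-\alpha})$. Then almost surely
\[
\|\iota^n\hat f^n-f\|^2=O\big(\gamma_n^{2\alpha/(2\alpha+1)}\big)
+O\big(F_n^{-2\alpha/(\alpha+\varrho)}\big).
\]
Both assertions become false if any value $\tau<1$ is admitted in {\rm(H2)}.
\end{theorem}

\begin{proof}
Choose $(\sQ,h)$ attaining the infimum up to a factor $2$. Apply
Proposition~\ref{basic} with $g=\hat f^n$, $k=|\hat\sP^n|$, $\nu=A|\sQ|$ and
$\zeta=2\ln n$. The Borel--Cantelli lemma and \eqref{pyth} give \eqref{oracle}.
For the rate take
$k=\lceil\min\{\gamma_n^{-1/(2\alpha+1)},F_n^{1/(\alpha+\varrho)}\}\rceil$. The
term $n^{-d}\ln n$ is negligible since $\gamma_n\ge n^{-d}$ eventually. The last
statement follows from Corollary~\ref{cor}(b) below with $f=0$.
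\end{proof}

\begin{remark}
Theorem \ref{main} contains Theorems 4 and 5 of \cite{DFLW}. In their setting at
most $|\mathscr R^n|^k$ partitions have size at most $k$. For each of them the
unit ball of $\sF_\sP+\R h$ is covered by $(3/\eps)^{kD+1}$ balls of radius
$\eps$. Hence (H1) holds with $\fS_0^n=\fS^n$, $L_n=\ln|\mathscr R^n|$ and $A=D$.
Already this count replaces the factor $D(1+1/\kappa)$ in \eqref{old} by any
$\tau>1$. For wedgelets we shall obtain $L_n=\ln\ln n$.
\end{remark}

\section{Wedgelet Segmentations}

From now on $d=2$ and $\M=\{4,8,16,\dots\}$.

\subsection{Wedge Partitions and their Entropy}

A half-plane $H$, open or closed, defines a weight $\theta_H$ on the pixels. We
consider two versions. For \emph{digital} wedges, $\theta_H(s)$ is $1$ if $H$
contains the centre of $s$ and $0$ otherwise. For \emph{averaged} wedges,
$\theta_H=\delta^n\one_H$, as in \cite{Do}. Statements apply to both versions
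unless one is named. Let $\Pi$ be the space of polynomials of degree at most $p$,
evaluated at the pixel centres, and put
\[
V_H=\{q_1\theta_H+q_0(1-\theta_H):\ q_0,q_1\in\Pi\}.
\]
Fix any finite \emph{dictionary} $\mathscr H^n$ of half-planes. A \emph{wedge
partition} $\sP$ divides $S^\infty$ into dyadic squares of side at least $1/n$,
some of which are marked with a member of $\mathscr H^n$. An unmarked square
contributes $1$ to $|\sP|$ and a marked square contributes $2$. Functions in
$\sF_\sP$ agree with a member of $\Pi$ on each unmarked square, and with a member
of $V_H$ on each square marked with $H$. The estimator of
\cite[Section 5.2]{DFLW} is the digital one for a particular dictionary.

The dictionary is \emph{full} if it contains all half-planes
$\{w_1x+w_2y<w_0\}$ with integers $|w_i|\le n^3$. There are polynomially many of
these, so that the usual pruning of the quadtree computes the corresponding
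estimator in polynomial time.

Let $\fS^n_0$ consist of the segmentations with \emph{constant jumps}, that is,
$q_1-q_0$ is constant on each marked square. For $p=0$ we have $\fS_0^n=\fS^n$.
The following estimate is the core of the paper. Its proof is in the Appendix.

\begin{proposition}\label{square}
On a dyadic square of $m\times m$ pixels fix a half-plane $H_0$, and let
$\sU=\bigcup_H(V_H+\R\theta_{H_0})$, where $H$ runs through all half-planes.
There is $A_0$, depending only on $p$, such that
\[
N\big(\{u\in\sU:|u|_2\le1\},\eps\big)\le\ln^2(em)\,(3/\eps)^{A_0},
\qquad0<\eps\le1 .
\]
\end{proposition}

\begin{lemma}\label{wedgeent}
There is $A=A(p)$ such that for all $(\sQ,h)\in\fS_0^n$ and $\mu\ge1$, the vector
$h$ has entropy $(\ln\ln(e\mu),\,A,\,2|\sQ|+2n^2/\mu^2)$. In particular it has
entropy $(\ln\ln n,A,17|\sQ|)$, and {\rm(H1)} holds with $L_n=\ln\ln n$.
\end{lemma}

\begin{proof}
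The \emph{skeleton} of $\sP$ records its squares and which of them are marked.
If $|\sP|\le k$, the quadtree has at most $2k$ nodes, each of one of three kinds.
Hence there are at most $C^k$ skeletons. Fix one, and form the common refinement
of its squares with those of $\sQ$. It has $j\le k+|\sQ|$ squares $R$, of $m_R^2$
pixels each. At most $k/2+|\sQ|$ of them lie in a marked square of the skeleton;
call these \emph{free}.

Let $u\in B_k(h)$ belong to this skeleton. On a free square, $u$ lies in a fixed
set $\sU$ as in Proposition~\ref{square}. On any other square it lies in a fixed
space of dimension at most $\dim\Pi+1$. Write $u=\sum_Rr_Ru_R$ with
$r_R=|u\one_R|_2$ and $|u_R|_2\le1$. Approximate $(r_R)$ in the unit ball of
$\R^j$, and each $u_R$, within $\eps/2$. This approximates $u$ within $\eps$.
Consequently $\ln N(B_k(h),\eps)$ is at most
\[
C(k+|\sQ|)\ln(3/\eps)+2\max_{\text{skeletons}}\sum_{R\text{ free}}\ln\ln(em_R).
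\]
Now use $\ln\ln(em)\le\ln\ln(e\mu)+m^2/\mu^2$ and $\sum_Rm_R^2=n^2$. For the last
assertion take $\mu=n/e$.
\end{proof}

\subsection{The Critical Penalty}

The parameter $\mu$ yields a bound for all penalties beyond a constant.

\begin{theorem}\label{upper}
Let $\tau>1$. There are $\lambda_0$ and $C$, depending only on $\tau,\beta,p$,
such that for every dictionary, every $f\in L^2$, $\lambda\ge\lambda_0$ and
$\zeta>0$, with probability at least $1-4e^{-\zeta}$,
\[
\sL_n(f)\le C\Big(\inf_{(\sQ,h)\in\fS_0^n}
\big\{n^{-2}|h-\bar f|_2^2+\gamma|\sQ|\big\}
+\lambda\exp\big(-2e^{\lambda/(\tau\beta)}\big)+\frac{\zeta}{n^2}\Big).
\]
If $\lambda\ge\tau\beta\ln\ln n$, the middle term is at most $\gamma$ and can be
omitted.
\end{theorem}

\begin{proof}
Define $\mu$ by $\ln\ln(e\mu)=\lambda/(\tau\beta)$. Apply Lemma~\ref{wedgeent} and
Proposition~\ref{basic} to a segmentation which attains the infimum up to a
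factor $2$.
\end{proof}

For the converse we consider signals of any positive smoothness:
\begin{equation}\label{smooth}
\|f-\iota^n\delta^nf\|=O(n^{-\eps})\quad\text{along $\M$, for some }\eps>0 .
\end{equation}

\begin{theorem}\label{lower}
Let the noise be white Gaussian, let the dictionary be full, and let $f$ satisfy
\eqref{smooth}. For $0<\rho<1<\tau$ there is $c>0$ such that almost surely, for
all large $n$ with $\lambda_n\le2\rho\sigma^2\ln\ln n$,
\[
\sL_n(f)\ge c\exp\big(-4e^{\tau\lambda_n/(2\sigma^2)}\big).
\]
\end{theorem}

\begin{proof}
Decreasing $\tau$ strengthens the claim, so assume $\tau\rho<1$. Let $m$ be the
least power of two with $m\ge m_0$ and $\ln\ln m\ge\tau\lambda/(2\sigma^2)$, where
the constant $m_0$ is chosen below. Then $m=n^{o(1)}$. Divide the image into
$K=n^2/m^2$ squares $Q$ of $m\times m$ pixels.

Fix an integer $R\ge1$. At the lower left corner of $Q$ consider the right
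triangles with legs of $a=2^{iR}$ and $b=2^{jR}$ pixels, where
$1\le i,j\le J=\lfloor R^{-1}\log_2m\rfloor$. They are cut off by members of the
dictionary. On $Q$, the weight $\theta$ of such a triangle vanishes outside the
$a\times b$ corner rectangle, and equals $1$ on the $a/2\times b/2$ corner
rectangle. Hence two distinct variables $X=\langle\theta,\xi\rangle/|\theta|_2$
have correlation at most
\[
\frac{4\min(a,a')\min(b,b')}{\sqrt{aba'b'}}\le r:=4\cdot2^{-R/2}.
\]
Choose $R$ with $1-r>1/\tau$. By the Sudakov--Fernique inequality, $\E\max X$ is
at least the expected maximum of $J^2$ independent $N(0,(1-r)\sigma^2)$
variables. So $G_Q=\max X^2$ satisfies
$\E G_Q\ge(1-r-o(1))\,4\sigma^2\ln\ln m$ as $m\to\infty$. For $m_0$ large this
gives $\E G_Q\ge2\lambda+3\sigma^2$.

The $G_Q$ are independent, and $\E G_Q^2\le\E|\xi\one_Q|_2^4\le3\sigma^4m^4$. By
Chebyshev's inequality,
\begin{equation}\label{gain}
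\sum_QG_Q\ge(2\lambda+2\sigma^2)K\qquad\text{and}\qquad|\xi|_2\le2\sigma n
\end{equation}
hold outside an event of probability $O(m^6/n^2)$. These probabilities are
summable, so we may assume \eqref{gain}.

On each $Q$ let $h$ be the mean of $f$, and let $w$ be the projection of $\xi$
onto the weight attaining $G_Q$. Then $h+w$ belongs to a partition of size $2K$,
and $|\xi-w|_2^2=|\xi|_2^2-\sum G_Q$. By \eqref{smooth},
$r_0=|\bar f-h|_2\le Cn(m/n)^\eps$, whence $2r_0|\xi|_2+r_0^2=o(K)$. Minimality
of $\hat f$ gives, for large $n$,
\[
|Y-\hat f|_2^2\le(|\xi-w|_2+r_0)^2+2\lambda K\le|\xi|_2^2-\sigma^2K .
\]
Therefore
$|\hat f-\bar f|_2\ge|\xi|_2-|Y-\hat f|_2\ge\sigma^2K/(2|\xi|_2)\ge\sigma n/(4m^2)$.
Thus $\sL_n(f)\ge\sigma^2/(16m^4)$, and the definition of $m$ yields the claim.
\end{proof}

\begin{corollary}\label{cor}
Let the noise be white Gaussian, let the dictionary be full, and let
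$\gamma_n\to0$.

{\rm(a)} One has $\|\iota^n\hat f^n-f\|\to0$ almost surely for every $f\in L^2$
if and only if $\lambda_n\to\infty$.

{\rm(b)} Let $\lambda_n\sim2\rho\sigma^2\ln\ln n$ with $0<\rho<1$. If $f$
satisfies \eqref{smooth}, then almost surely
\[
\|\iota^n\hat f^n-f\|^2=\exp\big(-(\ln n)^{\rho+o(1)}\big).
\]
No $f\in L^2$ is estimated at a polynomial rate.
\end{corollary}

\begin{proof}
For the upper bounds use \eqref{pyth} and Theorem~\ref{upper} with
$\zeta=2\ln n$, taking for $h$ the means of $f$ on a uniform dyadic grid. In (a)
the grid is fixed but arbitrarily fine. In (b) it has about $n$ squares. The
lower bounds come from Theorem~\ref{lower}, in (a) with $f=0$ along a subsequence
where $\lambda_n$ is bounded. In (b) let $\tau\downarrow1$ in both theorems.
Finally, if \eqref{smooth} fails, a polynomial rate is excluded by \eqref{pyth}.
\end{proof}

\subsection{Horizon Functions: Approximation and Discretisation}

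Let $1<\alpha\le2$ and let $M\ge4$ be an integer. The class $Hor_1^\alpha(M)$
consists of the functions
\[
f(x,y)=f_-(x,y)\one_{\{y\le\phi(x)\}}+f_+(x,y)\one_{\{y>\phi(x)\}}
\]
with $\phi:[0,1]\to[1/M,1-1/M]$ and $f_\pm:[0,1]^2\to\R$, where these three
functions, their first derivatives and the $(\alpha-1)$-H\"older constants of the
derivatives are bounded by $M$. From now on the dictionary is full, $p\ge1$, $n$
is large, and constants are uniform over the class. Put $\Phi(x)=n\phi(x/n)$, and
let
\[
E=\{(i,j)\in S^n:\ |\Phi(i+\tfrac12)-j|\le13M\}
\]
be the set of pixels near the edge.

\begin{lemma}\label{approx}
Let $f\in Hor_1^\alpha(M)$ and let $k\le n$ be a power of two. There are
$(\sQ,h)\in\fS_0^n$ with $|\sQ|\le Ck$ and a union $U\supset E$ of squares of
$\sQ$ such that, for averaged wedges,
\[
|h-\bar f|_2^2\le Cn^2k^{-\alpha},\qquad
|(h-\bar f)\one_U|_2^2\le Cn^3k^{-2\alpha}.
\]
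For digital wedges, $|h-\bar f|_2^2\le C(n^2k^{-\alpha}+n)$.
\end{lemma}

\begin{proof}
Starting from $S^\infty$, subdivide a square if its side exceeds $k^{-1/2}$, or
if it meets $E$ and its side exceeds $1/k$. Only $O(2^l)$ squares of side
$2^{-l}\ge1/n$ meet $E$, so we end with $O(k)$ squares. Let $U$ be the union of
those meeting $E$; they have side $1/k$. The other squares avoid the edge, and a
first order Taylor polynomial approximates $f$ there within $O(k^{-\alpha/2})$.

On each square of $U$ replace $f_\pm$ by their values at the centre. The squared
changes of the pixel means sum to $O(n^2k^{-3})$, which is below both asserted
bounds. Next replace $\phi$ by its tangent at the central abscissa, with
coefficients rounded to $n^{-2}\Z$. This defines a member of the dictionary and
moves the edge by $O(k^{-\alpha})$. The squares of $U$ have $O(n)$ pixel columns
altogether. In each column the changes of the pixel means are bounded and have
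absolute sum $O(nk^{-\alpha})$. So their squares sum to
$O(\min\{nk^{-\alpha},n^2k^{-2\alpha}\})$ per column. This settles the averaged
case. Digital weights differ from averaged ones only on the $O(n)$ pixels cut by
the line segments.
\end{proof}

The embedding $\iota^n$ causes a squared error of order $1/n$ already for the
horizontal edge $\phi=1/3$. To pass this barrier we define a nonlinear embedding
$\iota_*^n$ by column sums, in the spirit of \cite{PP}. We use pixel units, in
which the pixel $(i,j)$ is $[i,i+1)\times[j,j+1)$. Let $z\in\R^{S^n}$ and $R=8M$.
If $j<R$ or $j\ge n-R$, then $\iota_*^nz$ equals $z_{i,j}$ on this pixel.
Otherwise put $a=z_{i,j-R}$ and $b=z_{i,j+R}$. If $a=b$, then $\iota^n_*z=a$ on
the pixel. If $a\ne b$, let $i'=i+1$ (or $i'=i-1$ in the last column) and
\[
t_l=j-R+\sum_{|r|\le R}\frac{z_{l,j+r}-b}{a-b},\qquad l\in\{i,i'\}.
\]
Let $\kappa$ be the point of $[-M,M]$ nearest to $(t_{i'}-t_i)/(i'-i)$. On the
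pixel, $\iota_*^nz$ equals $a$ below the line $y=t_i+\kappa(x-i-\frac12)$ and $b$
above it. This map depends on $M$ but not on $\alpha$.

\begin{lemma}\label{sharpen}
For all $f\in Hor_1^\alpha(M)$ and $z\in\R^{S^n}$,
\[
\|\iota_*^nz-f\|^2\le C\big(n^{-2}|z-\bar f|_2^2
+n^{-3/2}|(z-\bar f)\one_E|_2+n^{-\alpha}\big).
\]
\end{lemma}

\begin{proof}
Fix a pixel $(i,j)$. Its stencil is
$(\{i,i'\}\times\{j-R,\dots,j+R\})\cap S^n$. Let $\eps$ be $1/n$ plus the maximum
of $|z-\bar f|$ on the stencil, and put $D=\Phi(i+\frac12)-j$. We claim that the
mean of $(\iota_*^nz-f)^2$ over the pixel is at most
\begin{equation}\label{pixel}
C\eps^2+C(\eps+n^{1-\alpha})\one_{\{|D|\le4M\}} .
\end{equation}
Each pixel lies in boundedly many stencils. There are $O(n)$ pixels with
$|D|\le4M$, and their stencils lie in $E$. So the lemma follows from
\eqref{pixel} by summation and the Cauchy--Schwarz inequality.

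The claim is clear in the top and bottom $R$ rows, which avoid the edge. For any
other pixel let $c_\pm$ be the values of $f_\pm$ at its centre, $J=c_--c_+$, and
$\theta=\delta^n\one_{\{y\le\phi(x)\}}$. On the stencil,
$z=c_++J\theta+O(\eps)$.

\emph{Case $|D|\le4M$.} In both columns the edge runs between the first and the
last row of the stencil. Hence $a=c_-+O(\eps)$, $b=c_++O(\eps)$, and
$j-R+\sum_r\theta_{l,j+r}$ is the mean $\bar\Phi_l$ of $\Phi$ over $[l,l+1]$. If
$a=b$, then $J=O(\eps)$ and the error is $O(\eps)$ everywhere on the pixel.
Otherwise $t_l=\bar\Phi_l+O(\eps/|a-b|)$. On the two columns, $\Phi$ is within
$O(n^{1-\alpha})$ of a line with slope in $[-M,M]$. So the reconstructed line is
within $O(\eps/|a-b|+n^{1-\alpha})$ of $\Phi$. The error is $O(|a-b|+\eps)$
between the two curves and $O(\eps)$ elsewhere. Its mean square is thus at most
\[
C\eps^2+C(a-b)^2\big(\eps/|a-b|+n^{1-\alpha}\big).
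\]
Since $|a-b|\le2M+C\eps$, this gives \eqref{pixel}.

\emph{Case $D<-4M$.} Now $f=c_++O(\eps)$ on the pixel and $b=c_++O(\eps)$. The
numbers $\theta_{i,j+r}$ are nonincreasing in $r$ and vanish for $r\ge-3M$. As
$a-b=J\theta_{i,j-R}+O(\eps)$, we get
\[
\Big|\sum_{|r|\le R}(z_{i,j+r}-b)\Big|\le(R-3M)|a-b|+C_1\eps .
\]
If $|a-b|\le C_1\eps$, both $a$ and $b$ equal $c_++O(\eps)$. Otherwise
$t_i\le j-3M+1$, so the line passes below the pixel and the output is $b$. In
either case the error is $O(\eps)$.

\emph{Case $D>4M$.} Exchange the roles of $a$ and $b$, using
$j+R+1-t_i=\sum_r(a-z_{i,j+r})/(a-b)$. Either $a$ and $b$ both equal
$c_-+O(\eps)$, or $t_i\ge j+3M$ and the output is $a=c_-+O(\eps)$.
\end{proof}

\subsection{Horizon Functions: Convergence Rates}

\begin{theorem}\label{rates}
Let $\gamma_n\to0$ and $\lambda_n\ge\tau\beta\ln\ln n$ for some $\tau>1$. The
following bounds hold almost surely for each $f\in Hor_1^\alpha(M)$, and in
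expectation uniformly over the class.

{\rm(a)} For digital wedges,
$\|\iota^n\hat f^n-f\|^2=O(\gamma_n^{\alpha/(\alpha+1)})+O(1/n)$.

{\rm(b)} For averaged wedges, $\sL_n(f)=O(\gamma_n^{\alpha/(\alpha+1)})$ and
\[
\|\iota_*^n\hat f^n-f\|^2=O\big(\gamma_n^{\alpha/(\alpha+1)}\big)
+O\big((\gamma_n/n)^{\alpha/(2\alpha+1)}\big).
\]
For $\lambda_n=\tau\beta\ln\ln n$, the three bounds are of the orders $1/n$,
$(n^{-2}\ln\ln n)^{\alpha/(\alpha+1)}$ and
$(n^{-3}\ln\ln n)^{\alpha/(2\alpha+1)}$.
\end{theorem}

\begin{proof}
We derive tail bounds. They give the almost sure statements with $\zeta=2\ln n$,
and the expectations by integration over $\zeta$. Part (a) and the bound for
$\sL_n$ follow from Theorem~\ref{upper} and Lemma~\ref{approx}, with $k$ the
largest power of two not exceeding $\gamma^{-1/(\alpha+1)}$. For (a) we also use
\eqref{pyth} and $\|\iota^n\bar f-f\|^2=O(1/n)$.

To apply Lemma~\ref{sharpen} we need a separate bound near the edge. Let now $k$
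be the largest power of two not exceeding $(n^3/\lambda)^{1/(2\alpha+1)}$. Then
$k\le n$ and $\lambda k\le n^3k^{-2\alpha}$. Take $(\sQ,h)$ and $U$ from
Lemma~\ref{approx}, and put $t=|\sQ|$. Refine $\hat\sP$ by the squares of $\sQ$,
letting subsquares inherit the marks of $\hat\sP$. The resulting partition still
represents $\hat f$, and its size is at most $|\hat\sP|+2t$. Let $j$ be the
contribution of its squares in $U$.

The function equal to $h$ on $U$ and to $\hat f$ elsewhere belongs to a partition
of size at most $|\hat\sP|+3t-j$. By minimality,
\[
|(Y-\hat f)\one_U|_2^2+\lambda j\le|(Y-h)\one_U|_2^2+3\lambda t .
\]
With $Y'=\bar f\one_U+\xi$ this reads
\[
|Y'-\hat f\one_U|_2^2+\lambda(j+t)\le|Y'-h\one_U|_2^2+4\lambda t .
\]
Here $\hat f\one_U$ belongs to a partition of size at most $j+t$, and
$(\sQ,h\one_U)\in\fS^n_0$ is deterministic. Lemma~\ref{wedgeent} and
Proposition~\ref{basic} with $\nu=17t$ give, with probability at least
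$1-4e^{-\zeta}$,
\[
|(\hat f-\bar f)\one_U|_2^2\le C(n^3k^{-2\alpha}+\zeta).
\]
Since $n^3k^{-2\alpha}\ge n^{3/(2\alpha+1)}$, the term $\zeta$ is negligible. So
the last two terms in Lemma~\ref{sharpen} are
$O(k^{-\alpha})=O((\gamma/n)^{\alpha/(2\alpha+1)})$, and the first one is
$\sL_n(f)$. The final statement holds because
$2\alpha/(\alpha+1)>3\alpha/(2\alpha+1)>1$.
\end{proof}

\begin{theorem}\label{optimal}
For white Gaussian noise there is $c>0$ such that for large $n$ the following
holds, with suprema over $f\in Hor_1^\alpha(M)$.

{\rm(a)} Every estimator $\tilde f$ satisfies
$\sup_f\E\|\tilde f-f\|^2\ge c\,n^{-3\alpha/(2\alpha+1)}$.

{\rm(b)} For every $\lambda>0$, the wedgelet estimator satisfies
$\sup_f\E\sL_n(f)\ge c\,(n^{-2}\ln\ln n)^{\alpha/(\alpha+1)}$.
\end{theorem}

\begin{proof}
(a) Let $k$ be the largest power of two not exceeding $n^{3/(2\alpha+1)}$. Fix a
smooth nonzero $\psi\ge0$ with support in $(0,1)$ and small $C^2$-norm. Take
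$f_-=1$, $f_+=0$ and
\[
\phi_\omega(x)=\tfrac12+k^{-\alpha}\sum_{l=0}^{k-1}\omega_l\psi(kx-l),
\qquad\omega\in\{0,1\}^k .
\]
These signals belong to the class. Switching $\omega_l$ changes at most $n/k$
pixel means, each by at most $nk^{-\alpha}$, because $k^{-\alpha}=o(1/n)$ and the
edge stays in one row. The Kullback--Leibler divergence is thus at most
$n^3k^{-2\alpha-1}/(2\sigma^2)\le C$. So the two error probabilities of any test
for $\omega_l$ have sum at least $c$. The switch changes $f$ by $1$ on a subset of
the $l$-th vertical strip of area $k^{-\alpha-1}\int\psi$. Averaging over $\omega$
and summing over the strips, as in Assouad's lemma, gives the lower bound
$ck^{-\alpha}$.

(b) Put $\Lambda=\ln\ln n$. If $\lambda\le\sigma^2\Lambda$, the proof of
Theorem~\ref{lower} gives $\sL_n(0)\ge n^{-o(1)}$ with probability tending to one,
uniformly in $\lambda$. So let $\lambda>\sigma^2\Lambda$. Choose a power of two $j$
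of the order $(n^2/\Lambda)^{1/(2\alpha+2)}$, and let
$f=f_\pm=\eps j^{-\alpha}\sin(2\pi jx)$ with a small constant $\eps$. With
$\Delta=\eps^2n^2j^{-2\alpha}$ we have
\[
(2/\pi)^2\Delta\le|\bar f|_2^2\le\Delta\le C\eps^2j^2\Lambda .
\]
Write $\hat k=|\hat\sP|$. By Lemmas \ref{chain} and \ref{wedgeent} with $h=0$, we
have $\langle\hat f,\xi\rangle\le C(\hat k\Lambda)^{1/2}|\hat f|_2$ with
probability at least $1/2$. It suffices to show that
$|\hat f-\bar f|_2^2\ge\Delta/\pi^2$ on this event.

We may assume $|\hat f-\bar f|_2^2\le\Delta$, so that $|\hat f|_2^2\le4\Delta$.
Comparison with the zero function gives
$\lambda(\hat k-1)\le\Delta+C(\hat k\Lambda\Delta)^{1/2}$. Hence
$\hat k\le\max\{1,C\eps^2j^2\}$, with $C$ independent of $\eps$. The side lengths
of the squares of $\hat\sP$ sum to at most $n\hat k^{1/2}$ pixels. Along a row of
one square, $\hat f$ has at most five polynomial pieces of degree at most $p+1$.
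Therefore $\hat f$ has at most $Cn\hat k^{1/2}\le nj/2$ sign changes along all
rows together, if $\eps$ is small. The rows contain $nj$ periods of the sine. On
at least half of them $\hat f$ does not change sign, so that $\hat f\bar f\le0$
on a half period. All half periods carry the same share of $|\bar f|_2^2$. Thus
$|\hat f-\bar f|_2^2\ge|\bar f|_2^2/4\ge\Delta/\pi^2$.
\end{proof}

\begin{remark}
The edge has to be kept away from the border if one wants a uniform rate better
than $1/n$: the signals $\one_{\{y<1/(2n)\}}$ and $\frac12\one_{\{y<1/n\}}$ have
the same pixel means. We do not settle the case $\rho=1$ in Corollary~\ref{cor},
nor whether Theorem~\ref{upper} extends to comparison segmentations with
nonconstant jumps. A power of $\ln\ln n$ separates the $L^2$-bounds in
Theorems \ref{rates}(b) and \ref{optimal}(a).
\end{remark}

\section{Appendix}

Here we prove Proposition~\ref{square}. We use pixel units, so the square is
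$Q=[0,m]^2$. All constants depend only on $p$.

Call a set of functions on the pixels \emph{tame} if there is an envelope $F$
with $|F|_2\le C$ such that $|u(s)|\le|u|_2F(s)$ for all its members $u$ and all
pixels $s$. Scalar multiples may be added to a tame set, and each line $\R v$ is
tame. We use three elementary facts.
\begin{itemize}
\item[(S)] Given boundedly many tame sets, the sums $u=\sum_iu_i$ with $u_i$ in
the $i$-th set and $|u_i|_2\le C|u|_2$ form a tame set. In particular, tameness
can be checked separately on boundedly many parts of the domain.
\item[(H)] Half-planes cut $O(j^2)$ different subsets out of $j$ given points.
\item[(P)] Let $B\subset B'$ be axis-parallel rectangles. Suppose that the sides
of $B$ are at least $p+4$, and at least a fixed fraction of the corresponding
sides of $B'$. Then polynomials $q$ of degree at most $p+1$ satisfy
$\sup_{B'}q^2\le C\,\mathrm{area}(B)^{-1}\sum_{s\subset B}q(s)^2$. The analogue
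holds on intervals.
\end{itemize}
For (P), interpolate at $p+2$ equidistant pixels spread over $B$ and average over
their disjoint shifts, in one variable after the other. By (P), the polynomials
of degree at most $p+1$ on a square, or on a \emph{run} of consecutive pixels in
a row or column, form a tame set. For domains of bounded size this is trivial.

\begin{lemma}\label{row}
For each run $I$ in $Q$ there is a set $Z$ of $O(\ln(em))$ points with the
following property. For each $Z'\subset Z$, the functions $u=q+r\theta_H$ on $I$
with $\deg q\le p+1$, $\deg r\le p$ and $H\cap Z=Z'$ form a tame set. For digital
wedges, $I$ may be any arithmetic progression of pixels.
\end{lemma}

\begin{proof}
Number the pixels $x=1,\dots,l$ and put $d(x)=\min\{x,l+1-x\}$. We first show
\begin{equation}\label{sens}
u(x)^2\le C|u|_2^2/d(x).
\end{equation}
We may assume that $d=d(x)$ is large and that $\theta_H$ is not constant. Up to
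reflection, $\theta_H(x)$ is the mean over $[x-\frac12,x+\frac12]$ of a function
which is $0$ left of $t_1$, is $1$ right of $t_2\ge t_1$, and equals
$\ell(t)=(t-t_1)/(t_2-t_1)$ in between. For digital wedges, $t_1=t_2$ is a
half-integer. On the pixels inside these three zones, $u$ equals $q$, $q+r$ and
$q+r\ell$, respectively.

Call a polynomial \emph{small} if its modulus is at most $C|u|_2/\sqrt d$ on
$W=(x-d,x+d)$. By (P), each of the three polynomials is small if its zone meets
$W$ in length at least $d/4$. This proves \eqref{sens} if neither $t_1$ nor $t_2$
is within $d/4$ of $x$. By symmetry it remains to consider $|t_1-x|\le d/4$. Then
$q$ is small. If $t_2-t_1\le d/4$, then $q+r$ is small too, and $u(x)$ lies
between $q(x)$ and $(q+r)(x)$. Otherwise $q+r\ell$ is small, and hence so is
$r\ell$. On $(x-d,x-d/2)$ we have $|\ell|\ge d/(4(t_2-t_1))$, so (P) shows that
$rd/(t_2-t_1)$ is small. Since $\theta_H(x)\le d/(t_2-t_1)$, inequality
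\eqref{sens} follows.

Now cut $I$ into the $O(\ln(em))$ maximal blocks on which
$\lfloor\log_2d(x)\rfloor$ is constant. On each block $\sum1/d(x)\le2$. Let $Z$
consist of the corners of the blocks for averaged wedges, and of the centres of
their end pixels for digital wedges. In the averaged case, $Z'$ determines the at
most two blocks in which membership in $H$ changes along one of the two long
sides of the run. In the digital case it determines the block containing the last
pixel before the step, if there is a step. On these blocks, \eqref{sens} supplies
an envelope. The rest of $I$ consists of at most three fixed intervals, on each
of which $\theta_H$ is affine and $u$ is a polynomial.
\end{proof}

\begin{lemma}\label{tame}
The set $\sU$ is a union of $O(\ln^2(em))$ tame sets.
\end{lemma}

\begin{proof}
Write $\theta=\theta_H$, $\theta_0=\theta_{H_0}$, and $u=g+t\theta_0$ with
$g\in V_H$. Replacing $H$ or $H_0$ by its complement does not change
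$V_H+\R\theta_0$. After such a replacement and one of the eight symmetries of
$Q$, a given half-plane is the region below a line
\begin{equation}\label{normal}
y=b-\kappa x,\qquad0\le\kappa\le1,\quad b-\kappa m/2\le m/2 .
\end{equation}
Call $b$ its \emph{depth}. If $b\le0$, the weight vanishes. If $b>0$, put
$a=\min\{m,b/\kappa\}$. Then $b\le a\le m$, and the half-plane meets $Q$ only
within $[0,a]\times[0,b]$. Let $K=2000(p+4)$.

\emph{Step 1: $H_0$ has depth at most $K$.} Suppose first that $H$ has depth
$b\ge4K$, and use the coordinates \eqref{normal} for $H$. Then $\theta=1$ on the
pixels in $B_1=[a/4,a/2]\times[b/4,b/2]$, and $\theta=0$ on those in
$B_0=[m/2,3m/4]^2$. Round $a,b$ up to powers of two $a',b'$. By (P),
\begin{equation}\label{env}
|g(s)|\le C\,|g\one_{B_0\cup B_1}|_2
\Big(\frac1m+\frac{\one_{[0,a']\times[0,b']}(s)}{\sqrt{a'b'}}\Big),
\end{equation}
where $\one_{B_0\cup B_1}$ selects the pixels contained in these rectangles. So
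these $g$ form $O(\ln^2(em))$ tame sets, indexed by $a'$, $b'$ and the symmetry.
Both rectangles have distance at least $K$ from $\partial Q$, so that $u=g$ on
them. Hence $|g|_2\le C|u|_2$ and $|t\theta_0|_2\le C|u|_2$, and (S) applies.

If $H$ has depth less than $4K$, then $u$ is a polynomial off the frame of width
$4K$ along $\partial Q$. The frame splits into boundedly many fixed runs on each
of which $\theta_0$ is affine. Unite their sets $Z$ from Lemma~\ref{row}. By (H)
and (S), we again obtain $O(\ln^2(em))$ tame sets.

The case $\theta_0=0$ shows in particular that $\bigcup_HV_H$ is a union of
$O(\ln^2(em))$ tame sets.

\emph{Step 2: $H_0$ has depth $b>K$ and the two lines are not close.} From now on
$a,b,\kappa$ and the coordinates refer to $H_0$. Put $\ell_0(x)=b-\kappa x$. On
$[a/4,a/2]$ we have
\begin{equation}\label{room}
b/2\le\ell_0\le7m/8 .
\end{equation}
Indeed, the upper bound is clear if $b\le m/2$. Otherwise $a/4\ge m/8$, and it
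follows from \eqref{normal}. Let $\eta=10^{-3}$. Let $G_1,G_2\subset Q$ be the
rectangles with half sides $\eta a$ and $\eta b$, centred at the points of the
line with abscissae $a/4$ and $a/2$. As $\kappa\le b/a$, each $G_i$ contains an
$\eta a\times\eta b/2$ rectangle on either side of $\partial H_0$.

Suppose that $\partial H$ misses some $G_i$. Then $g$ is a single polynomial $q$
on the pixels in $G_i$. So $u=q$ on one of the two small rectangles and $u=q+t$
on the other. By (P), $t^2\le C|u|_2^2/(ab)$. Since $|\theta_0|_2^2\le4ab$, both
$t\theta_0$ and $g$ have norm at most $C|u|_2$. Now apply (S) and the last
sentence of Step 1.

\emph{Step 3: $\partial H$ meets $G_1$ and $G_2$.} Then $\partial H$ is the graph
of an affine function $\ell$, and we may take $H$ to be its lower side. We have
$|\ell-\ell_0|\le2\eta b$ at two points at distance at least $a/5$. Hence
\[
\Delta:=\sup_{[0,2a]}|\ell-\ell_0|\le42\eta b\le b/20 .
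\]
It follows that $\theta$ and $\theta_0$ vanish outside $[0,2a]\times[0,2b]$. Both
equal $1$ on $[0,a/2]\times[0,b/4]$ and $0$ on $[3m/4,m]^2$. Write
\[
u=v-tw,\qquad v=g+t\theta\in V_H,\quad w=\theta-\theta_0 .
\]
On the last two rectangles $v=u$. As in \eqref{env}, the functions $v$ therefore
form one tame set and satisfy $|v|_2\le C|u|_2$. By (S), it remains to sort the
differences $w$ into $O(\ln^2(em))$ tame sets. Note that by \eqref{room}, both
lines run inside $Q$ over $[a/4,a/2]$.

\emph{Step 4: differences of averaged wedges.} Round $1+\Delta$ up to a power of
two $D$. There are $O(\ln(em))$ possible values. Let $T_D$ be the set of pixels
whose centres satisfy $x\le2a$ and $|y-\ell_0(x)|\le D$. It has at most $3D$
pixels per column, and $|w|\le\min\{1,\Delta\}\one_{T_D}$. For a column within
$[a/4,a/2]$ with central abscissa $x$, the column sum of $w$ is
$(\ell-\ell_0)(x)$. The Cauchy--Schwarz inequality and (P) give
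\[
|w|_2^2\ge ca\Delta^2/D\ge c'\min\{1,\Delta\}^2\,|T_D|,
\]
where we used $D\min\{1,\Delta\}\le4\Delta$. So $C|T_D|^{-1/2}\one_{T_D}$ is an
envelope for all $w$ with the given $D$.

\emph{Step 5: differences of digital wedges.} For $D=2^i\le m$, $i\in\Z$, consider
the parallelogram $P_D=\{0\le x\le2a,\ |y-\ell_0(x)|\le D\}$. Let $P^0_D$ be its
translate centred at the origin. If $D/2<\Delta\le D$, then $|w|\le\one_{P_D}$.
The affine function $\ell-\ell_0$ has modulus at least $cD$ on a subinterval of
$[a/4,a/2]$ of length $ca$. So for an absolute constant $\eta_1\in(0,1)$, some
translate $z+3\eta_1P^0_D$ lies in $Q$ strictly between the two lines. At all
pixel centres in this translate, $|w|=1$.

The lattice width of a convex set $P$ is the least length of the interval
$\langle k,P\rangle$ over $k\in\Z^2\setminus\{0\}$. By the planar flatness theorem
\cite{Hu}, a convex body of lattice width greater than $3$ meets every translate
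of $\Z^2$. Call $D$ \emph{flat} if $P_D$ has lattice width at most $3/\eta_1$.
Below, lattice points are the points of $(\Z+\frac12)^2$.

Suppose that $D$ is not flat. Then every translate of $\eta_1P_D^0$ contains a
lattice point. So $P_D$ has area at least $1$, and only $O(\ln(em))$ values of $D$
are of this kind. Let $N_D$ be the number of lattice points in $P_D$. By the
pigeonhole principle, some translate of $\eta_1P^0_D$ contains $cN_D$ of them.
Taking differences, we find $cN_D$ integer vectors in $2\eta_1P^0_D$. Adding these
to a lattice point of $z+\eta_1P^0_D$ shows that $|w|_2^2\ge cN_D$. Thus
$CN_D^{-1/2}\one_{P_D}$ is an envelope for all $w$ with the given $D$.

All remaining $w$, including those with $\Delta=0$, are supported in $P_{D^*}$,
where $D^*$ is the largest flat value. The lattice points of $P_{D^*}$ lie on
boundedly many lines. So its pixels split into boundedly many fixed arithmetic
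progressions, on each of which $\theta_0$ is constant. Lemma~\ref{row}, (H) and
(S) give $O(\ln^2(em))$ tame sets.
\end{proof}

\begin{proof}[Proof of Proposition \ref{square}]
The area of the intersection of a unit square with a half-plane is a piecewise
rational function of their parameters. Hence, for both kinds of wedges, the
relation $u(s)>y$ is a fixed Boolean combination of polynomial inequalities in
$(s,y)$ and in the boundedly many parameters of $u\in\sU$. Such a family of sets
has finite Vapnik--Chervonenkis dimension, bounded in terms of the number of
parameters and the number and degrees of the polynomials \cite{GJ}. So the
subgraphs of the members of $\sU$ have dimension at most $V=V(p)$.

By \cite[Theorem 2.6.7]{VW}, applied to the uniform measure on the pixels, a
class with this property and with envelope $F$ is covered by $C(V)\eps^{-2V}$
balls of radius $\eps|F|_2$, for $0<\eps<1$. Apply this to the vectors of norm at
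most one in each tame set of Lemma~\ref{tame}. We obtain
$C\ln^2(em)\eps^{-2V}$ balls of radius $\eps$, which is the assertion for a
suitable $A_0$.
\end{proof}

\begin{thebibliography}{99}
\bibitem{Ak} N. Akakpo. Adaptation to anisotropy and inhomogeneity via dyadic
piecewise polynomial selection. \emph{Math. Methods Statist.} 21 (2012), 1--28.
\bibitem{Al} K. S. Alexander. Rates of growth and sample moduli for weighted
empirical processes indexed by sets. \emph{Probab. Theory Related Fields} 75
(1987), 379--423.
\bibitem{BBM} A. Barron, L. Birg\'e and P. Massart. Risk bounds for model
selection via penalization. \emph{Probab. Theory Related Fields} 113 (1999),
301--413.
\bibitem{BM} L. Birg\'e and P. Massart. Minimal penalties for Gaussian model
selection. \emph{Probab. Theory Related Fields} 138 (2007), 33--73.
\bibitem{CG} S. Chatterjee and S. Goswami. Adaptive estimation of multivariate
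piecewise polynomials and bounded variation functions by optimal decision trees.
\emph{Ann. Statist.} 49 (2021); arXiv:1911.11562.
\bibitem{CDMS} A. Cohen, M. Dolbeault, O. Mula and A. Somacal. Nonlinear
approximation spaces for inverse problems. arXiv:2209.09314, 2022.
\bibitem{CMS} A. Cohen, O. Mula and A. Somacal. High order recovery of geometric
interfaces from cell-average data. arXiv:2402.00946, 2024.
\bibitem{DE} D. A. Darling and P. Erd\H os. A limit theorem for the maximum of
normalized sums of independent random variables. \emph{Duke Math. J.} 23 (1956),
143--155.
\bibitem{DFLW} L. Demaret, F. Friedrich, V. Liebscher and G. Winkler. Complexity
$L^0$-penalized $M$-estimation: consistency in more dimensions. arXiv:1301.5492,
2013.
\bibitem{Do} D. L. Donoho. Wedgelets: nearly minimax estimation of edges.
\emph{Ann. Statist.} 27 (1999), 859--897.
\bibitem{DLM} C. Dossal, E. Le Pennec and S. Mallat. Bandlet image estimation
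with model selection. \emph{Signal Processing} 91 (2011), 2743--2753.
\bibitem{GHZ} C. Gao, F. Han and C.-H. Zhang. On estimation of isotonic piecewise
constant signals. \emph{Ann. Statist.} 48 (2020), 629--654.
\bibitem{GJ} P. W. Goldberg and M. R. Jerrum. Bounding the Vapnik--Chervonenkis
dimension of concept classes parameterized by real numbers. \emph{Machine
Learning} 18 (1995), 131--148.
\bibitem{HQ} E. J. Hannan and B. G. Quinn. The determination of the order of an
autoregression. \emph{J. Roy. Statist. Soc. B} 41 (1979), 190--195.
\bibitem{Hu} C. A. J. Hurkens. Blowing up convex sets in the plane. \emph{Linear
Algebra Appl.} 134 (1990), 121--128.
\bibitem{KT} A. P. Korostelev and A. B. Tsybakov. \emph{Minimax Theory of Image
Reconstruction}. Lecture Notes in Statistics 82, Springer, 1993.
\bibitem{PP} J. E. Pilliod and E. G. Puckett. Second-order accurate
volume-of-fluid algorithms for tracking material interfaces. \emph{J. Comput.
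Phys.} 199 (2004), 465--502.
\bibitem{VW} A. W. van der Vaart and J. A. Wellner. \emph{Weak Convergence and
Empirical Processes}. Springer, 1996.
\bibitem{WN} R. M. Willett and R. D. Nowak. Platelets: a multiscale approach for
recovering edges and surfaces in photon-limited medical imaging. \emph{IEEE
Trans. Med. Imaging} 22 (2003), 332--350.
\bibitem{XGT} Z. Xu, S. Ghosh and Y. S. Tan. On the statistical optimality of
optimal decision trees. arXiv:2603.05340, 2026.
\end{thebibliography}
\end{document}
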